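# Counterfactual Bootstrap Exploration for Stochastic Bandits with a Black-Box Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap exploration is meant to treat the reward model as a black box. We determine what this costs. An agent chooses among $K$ actions for $n$ rounds, and it can access its model class only by running least squares $Q$ times on data of its choice. Up to factors polynomial in the eluder dimension, the metric entropy and $\log(nK)$, and once $Q$ exceeds such a factor, we show that the minimax regret is $\min\{n,\sqrt n+\sqrt{Kn/Q}\}$ for fixed arms or i.i.d. contexts. Adversarial contexts add a term $n/Q$. Our algorithm, `CounterBoot`, attains these rates for arbitrary, possibly non-convex, classes by placing bootstrap labels on actions that were not played. The lower bounds hold for all algorithms and allow training sets of unlimited size. We also show that, with contexts, a bootstrap confined to played actions has worst-case regret $\Omega(\sqrt{Kn})$, however often it refits.

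## 1 Introduction

In a stochastic bandit problem, an agent repeatedly picks one of $K$ actions and observes a noisy reward. When $K$ is large, it cannot afford to explore the actions one by one and needs a reward model to carry information between them. For a linear model, the features show where the fit is uncertain. In many applications, however, the model is available only as a training routine that takes data and returns predictions.

Bootstrap exploration was proposed for this situation (Eckles and Kaptein, 2014; Kveton et al., 2019; Wang et al., 2020). Wu et al. (2022) pursue a particularly strong form of it. In their `ReBoot` template, the user supplies the model and the bootstrap step does not depend on it. Yet they aim for regret in which $K$ appears only in lower-order terms. Their analysis concerns ridge regression, and it leaves open the question behind the template: **Can a model-independent bootstrap remove the number of actions from the regret for an arbitrary reward model, and how much fitting does this take?**

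**Contributions.** Let $d$ bound the eluder dimension of the model class, and let $\beta$ be of the order of its metric entropy plus $\log n$. We count the total number $Q$ of least-squares fits.

- We give an algorithm whose regret with i.i.d. contexts is $\tilde O(d\sqrt{\beta n}+d^2\beta\sqrt{Kn/Q})$. Thus $\tilde O(d^2\beta K)$ fits over the whole horizon remove the polynomial dependence on $K$. Adversarial contexts add $\tilde O(d^2n/Q)$. With fixed arms the bound improves to $\tilde O(\sqrt{d\beta n}+d\beta\sqrt{Kn/Q})$.
- We prove that no algorithm improves the dependence on $n$, $K$ and $Q$ by more than logarithmic factors, even for classes whose eluder dimension and log-cardinality are $O(\log K)$. Black-box exploration can therefore require exponentially many fits in the complexity of the model.
- We identify what drives the result. With contexts, labels on unplayed actions are necessary. With fixed arms, the price disappears if the class is convex.

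**Related Works.** The closest work in purpose is Wu et al. (2022), who state a $\tilde O(d\sqrt n)$ bound for `LinReBoot` with fixed arms. It rests on a condition (their Appendix A.1) that the variance of the bootstrap weights grow like the $3/2$ power of the number of optimal pulls, while the bound itself increases with that variance. We do not use this result. Ensemble sampling is now well understood for linear models (Janz et al., 2026; Hwang and Oh, 2026). For general classes, Ishfaq et al. (2021) analyze perturbed least squares under an anti-concentration assumption on the perturbed fits. We need no such assumption.

Known black-box guarantees lie at two extremes. With i.i.d. contexts, Simchi-Levi and Xu (2022) use $O(\log\log n)$ fits and have regret $\tilde O(\sqrt{K\beta n})$. Optimism attains $\tilde O(\sqrt{d\beta n})$ (Russo and Van Roy, 2013), but its regression-based implementations refit for every action at every new context (Krishnamurthy et al., 2017; Foster et al., 2018; Kong et al., 2021). That means at least $nK$ fits.

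Other methods for large action spaces need more access to the model. Zhu et al. (2022) use known action embeddings. Qin and Zhang (2026) make only $O(\log n)$ regression calls, but they also solve a design problem over the class at each context. Our lower bound shows that, in general, this additional access cannot be replaced by substantially fewer than $K$ fits.

Oracle lower bounds for full-information learning appear in Hazan and Koren (2016) and Attias et al. (2026). Brukhim et al. (2025) show that bandit learning can be computationally hard even when empirical risk minimization is easy. To our knowledge, the trade-off $\sqrt{Kn/Q}$ is new in both directions.

We borrow several ideas. Refitting a black box on symmetrically perturbed fitted values is the wild refitting of Wainwright (2025). Random labels on synthetic examples are used by Syrgkanis et al. (2016). Our accuracy levels follow Auer (2002). Lemma 5.9 builds on the counting argument of Russo and Van Roy (2013); see Hanneke (2024) for related structural facts. The main lower bound uses $\varepsilon$-nets for half-spaces (Haussler and Welzl, 1987).

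**Notations.** We write $[K]=\{1,\dots,K\}$ and assume $n,K\ge2$. For a list $D$ of points, $\|g\|_D^2=\sum_{z\in D}g(z)^2$, counting repetitions. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and powers of $\log(nK)$.

## 2 Stochastic Bandit with a Black-Box Model

**Contexts and Rewards.** In round $t$ the agent sees a context $x_t\in\mathcal X$, pulls $I_t\in[K]$, and receives $Y_t=f_\star(x_t,I_t)+\xi_t$. We consider three settings:

- *Fixed arms:* there is only one context.
- *I.i.d. contexts:* each $x_t$ is drawn from one unknown law, independently of the past.
- *Adversarial contexts:* $x_t$ may depend on the whole past.

The *log* is the list of pairs $(x_t,I_t)$ pulled so far.

**Regret.** We study
$$R_n=\mathbb E\sum_{t=1}^n\Big[\max_a f_\star(x_t,a)-f_\star(x_t,I_t)\Big].$$

**Assumption 1 (Realizability and noise).** The function $f_\star$ belongs to a class $\mathcal F$ of functions from $\mathcal X\times[K]$ to $[0,1]$. Given the past, $x_t$ and $I_t$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

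The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the largest $m$ for which there are $u\ge\alpha$, points $z_1,\dots,z_m$ and differences $g_1,\dots,g_m\in\mathcal F-\mathcal F$ such that
$$|g_i(z_i)|>u\quad\text{and}\quad\sum_{j<i}g_i(z_j)^2\le u^2\qquad\text{for all }i.$$

**Assumption 2 (Complexity).** Let $\alpha=(nK)^{-4}$. The agent knows $d,N\ge1$ such that $\dim_E(\mathcal F,\alpha)\le d$ and some subset of $\mathcal F$ of size at most $N$ is an $\alpha$-cover in the supremum norm.

For bounded linear models with $p$ features, both $d$ and $\log N$ are $\tilde O(p)$. In general we assume neither convexity nor a parametrization.

**Refits.** The agent does not know $\mathcal F$. In one *refit*, it submits a finite list of triples $(z_i,y_i,w_i)$. Here $z_i$ pairs an already observed context with any action, $y_i\in\mathbb R$ and $w_i\ge0$. An oracle returns some $f\in\mathcal F$ whose loss $\sum_iw_i(f(z_i)-y_i)^2$ is within $1$ of the infimum over $\mathcal F$. The agent may evaluate returned functions freely.

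An agent has *budget* $Q$ if it never makes more than $Q$ refits. Our upper bounds hold for every such oracle, and our lower bounds use exact minimizers.

## 3 Counterfactual Bootstrap Exploration

Table 1 lists the constants used from now on.

| Notation | Definition |
|---|---|
| $L$ and $\varepsilon_\ell$ | $\lceil\log_2n\rceil$ and $2^{-\ell}$ for $\ell\in[L]$ |
| $\beta$ | $8\log(2nN)+7$ |
| $\bar d$ | $64d\lceil\log_2(1/\alpha)\rceil$ |
| $\kappa(k)$ | $\min\{k,\sqrt{\beta k}\}$ |
| $\tau(\varepsilon,k)$ | $\varepsilon/(4\kappa(k))$ |
| $\mathcal H$ | $\{c(f-f'):0<c\le1,\ f,f'\in\mathcal F\}$ |

*Table 1: Notations in the regret analysis.*

We only use $1/(2n)\le\varepsilon\le1$ and $1\le k\le nK$. In this range,
$$8k\alpha\le\varepsilon\qquad\text{and}\qquad\tau(\varepsilon,k)\ge\sqrt n\,\alpha.\tag{1}$$

### 3.1 `CounterBoot` Principle

A residual bootstrap builds labels from fitted values. It can therefore label an action that was never pulled, which resampling the log cannot do. We use this freedom in four steps.

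**1) Learning.** Fit $\hat f$ to the log $D$ and its rewards, with unit weights. We call this an *ordinary fit*.

**2) Pooling.** Choose an accuracy $\varepsilon$ and a list $U=(u_i)$ of at most $k$ context-action pairs, played or not.

**3) Bootstrapping.** Draw independent uniform signs $\omega_i$, and refit on the triples
$$\big(z,\hat f(z),1\big)\ \text{ for }z\in D,\qquad\Big(u_i,\ \hat f(u_i)+\frac{k\beta}{\varepsilon}\,\omega_i,\ \frac1k\Big)\ \text{ for }u_i\in U.\tag{2}$$
If the answer is $\tilde f$, set
$$h=\frac{\tilde f-\hat f}{\sqrt{1+\|\tilde f-\hat f\|_D^2/\beta}}.$$
We always have $h\in\mathcal H$ and $\|h\|_D^2\le\beta$. We call this step a *probe* at $(\varepsilon,k)$. The probe *hits* at $u_i$ if $|h(u_i)|>\tau(\varepsilon,k)$.

**4) Exploring.** Pull actions on which the functions from successful probes are large, and trust $\hat f$ elsewhere.

The signs in (2) multiply a pseudo-residual of prescribed size, since an unplayed action has no observed residual.

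### 3.2 `CounterBoot` Algorithms

To *prune* a set $A$ of actions at level $\ell$ is to keep those whose fitted value is within $2\varepsilon_\ell$ of the largest fitted value in $A$. Both algorithms stop after $n$ pulls.

**Algorithm 1 (fixed arms).** Set $r=\lfloor Q/(4L\bar d)\rfloor$, $k=\lceil32KL/r\rceil$ and $A=[K]$. For $\ell=1,\dots,L$:

1. Compute an ordinary fit $\hat f$.
2. Run up to $r$ probes at $(\varepsilon_\ell,k)$. Each uses $k$ arms drawn uniformly with replacement from $A$.
3. If a probe hits at an arm, pull that arm $\lceil\beta/\tau(\varepsilon_\ell,k)^2\rceil$ times and return to step 1.
4. Otherwise, prune $A$ with $\hat f$ and go to the next level.

After level $L$, keep pulling any arm in $A$.

With contexts, the pair at which a probe hits may never recur. We therefore store the function $h$ and use it to recognize uncertain actions at later contexts. Put
$$k_\ell=\Big\lceil\frac{\varepsilon_\ell}{\beta}\sqrt{\frac{Kn}{Q}}\Big\rceil,\qquad\tau_\ell=\tau(\varepsilon_\ell,k_\ell),\qquad T_\ell=\lceil\bar d\beta/\tau_\ell^2\rceil.$$
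Level $\ell$ holds a log $D_\ell$, an ordinary fit $\hat f_\ell$ to it, and an ensemble $H_\ell$. The logs and ensembles start empty, and one refit initializes all levels. A pair $z$ is *flagged* at level $\ell$ if
$$\sum_{h\in H_\ell}h(z)^2>\tau_\ell^2.$$

**Algorithm 2 (contexts).** Time is divided into segments as described in Section 3.3.

1. *Act.* On seeing $x_t$, start with $A=[K]$ and go through $\ell=1,\dots,L$. If $(x_t,a)$ is flagged at level $\ell$ for some $a\in A$, pull such an $a$ and leave the loop. This is a *flagged pull* of level $\ell$. Otherwise prune $A$ with $\hat f_\ell(x_t,\cdot)$. If no level makes a flagged pull, pull any remaining action.
2. *Renew.* When level $\ell$ has made $T_\ell$ flagged pulls since its last renewal, or since the start, set $D_\ell$ to the current log, recompute $\hat f_\ell$, and empty $H_\ell$. The segment then ends at once, without a check.
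3. *Check.* When a segment is completed without a renewal, each level runs up to $r$ probes at $(\varepsilon_\ell,k_\ell)$, using $D_\ell$ and $\hat f_\ell$. Each probe draws $k_\ell$ pairs $(x_t,a)$ independently, with $t$ uniform in the segment and $a$ uniform in $[K]$, and discards those flagged at level $\ell$. At its first hit, the level adds $h$ to $H_\ell$ and stops probing.

### 3.3 Efficient Implementation

We call a renewal or an addition a *change*. The following schedules keep Algorithm 2 within its budget.

- **I.i.d. contexts.** Segments have planned lengths $1,2,4,\dots$, restarting from $1$ after any change. We take $r=\lfloor Q/(16L^3\bar d^2)\rfloor$.
- **Adversarial contexts.** Every segment has planned length $b=\lceil2nL/Q\rceil$. We take $r=\lfloor Qb/(2nL)\rfloor$.

Choosing an action requires no refit. By Lemma A.1, it only requires evaluating $\tilde O(d)$ stored models.

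## 4 Optimism Design

**Sample Optimism.** We call an ordinary fit *accurate* if $\|\hat f-f_\star\|_D^2\le\beta-2$. This controls its error on the log, but pruning needs control on all candidate actions. We use the following elementary fact.

> **(P)** If $A$ contains an optimal action and $|\hat f-f_\star|\le\varepsilon_\ell$ on $A$, then pruning at level $\ell$ keeps that action, and every survivor has gap at most $4\varepsilon_\ell$.

**Bootstrap Optimism.** Probes supply this control. Round $t$ is a *miss* at level $\ell$ if some pair $z=(x_t,a)$ is unflagged at that level and has $|\hat f_\ell(z)-f_\star(z)|>\varepsilon_\ell$. Individual misses are allowed. Frequent misses cause hits, and the eluder dimension bounds the total number of hits.

**Choice of Pool Size.** Suppress $d$, $\beta$ and logarithms. A pool of size $k$ lowers the threshold by a factor $\sqrt k$. A level with accuracy $\varepsilon$ then makes about $k/\varepsilon^2$ flagged pulls, each costing about $\varepsilon$. In return, each refit examines $k$ actions, which leaves about $Kn/(Qk)$ misses. Balancing $k/\varepsilon$ against $\varepsilon Kn/(Qk)$ gives the choice of $k_\ell$ and the regret $\sqrt{Kn/Q}$.

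## 5 Formal Results

### 5.1 Regret Bound for `CounterBoot`

**Theorem 5.1 (Fixed arms).** *Under Assumptions 1 and 2, if $Q\ge128L^2\bar d$, then Algorithm 1 has budget $Q$ and*
$$R_n=\tilde O\Big(\sqrt{d\beta n}+d\beta\sqrt{Kn/Q}\Big).$$

*Proof.* See Appendix A.1. ∎

**Theorem 5.2 (Contexts).** *Under Assumptions 1 and 2, if $Q\ge768L^4\bar d^2$, then Algorithm 2 has budget $Q$. With i.i.d. contexts,*
$$R_n=\tilde O\Big(d\sqrt{\beta n}+d^2\beta\sqrt{Kn/Q}\Big).$$
*With adversarial contexts, the bound holds with an additional term $\tilde O(d^2n/Q)$.*

*Proof.* See Appendix A.2. ∎

### 5.2 Optimality of the Trade-off

**Theorem 5.3 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold for every agent with budget $Q\ge1$.*

*(a) If $K\ge CQ\log^2(2Q)$, there is a fixed-arm instance with standard Gaussian noise, $\log|\mathcal F|\le C\log K$, and eluder dimension at most $C\log K$ at every scale, on which*
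$$R_n\ge c\min\{n,\sqrt{Kn/Q}\}.$$

*(b) If $n\ge2Q$, there is an instance with a deterministic context sequence and $|\mathcal F|=2$ on which $R_n\ge n/(32Q)$.*

*Proof.* See Appendix A.3. ∎

An agent that knew the class in (a) could achieve regret $\tilde O(\sqrt n)$. The extra factor is entirely a cost of black-box access.

**Corollary 5.4 (Minimax regret).** *Take $d=\log N=C\log K$ and $Q\ge C'\log^8(nK)$, for sufficiently large absolute constants $C$ and $C'$. Under Assumptions 1 and 2, the minimax regret of agents with budget $Q$ is*
$$\begin{aligned}&\tilde\Theta\big(\min\{n,\ \sqrt n+\sqrt{Kn/Q}\}\big)&&\text{for fixed arms or i.i.d. contexts,}\\&\tilde\Theta\big(\min\{n,\ \sqrt n+\sqrt{Kn/Q}+n/Q\}\big)&&\text{for adversarial contexts.}\end{aligned}$$

*Proof.* See Appendix A.4. ∎

**Proposition 5.5 (Counterfactual labels are necessary).** *Let $n\ge K$. Suppose an agent refits only on pairs it has pulled, with arbitrary labels and weights and any number of refits. Then some instance with i.i.d. contexts, standard Gaussian noise and $|\mathcal F|\le2$ has $R_n\ge\sqrt{Kn}/128$.*

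*Proof.* See Appendix A.5. ∎

The proof also applies to the contextual version of `LinReBoot` with two features, for every choice of bootstrap weights.

**Proposition 5.6 (Convex classes).** *Under Assumptions 1 and 2 with fixed arms and convex $\mathcal F$, there is an agent with budget $O(d\log(dn))$ and $R_n=\tilde O(\sqrt{dn})$.*

*Proof.* See Appendix A.6. ∎

This explains why the trade-off is invisible in the linear theory.

### 5.3 Validate Sample Optimism

**Lemma 5.7.** *With probability at least $1-1/n$, all ordinary fits are accurate.*

*Proof.* See Appendix A.7. ∎

### 5.4 Validate Bootstrap Optimism

**Lemma 5.8.** *Condition on the history before a probe at $(\varepsilon,k)$, and suppose its fit $\hat f$ is accurate. Let $U$ consist of those among $k$ i.i.d. draws that fall in a given set. Let $p$ be the probability that one draw $z$ falls in that set and has $|\hat f(z)-f_\star(z)|>\varepsilon$. Then the probe hits with probability at least $\frac1{16}\min\{1,kp\}$.*

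*Proof.* See Appendix A.8. ∎

Lemma 5.8 takes the place of an anti-concentration assumption. The hit need not occur at the badly estimated pair.

### 5.5 Validate Ensemble Size

**Lemma 5.9.** *Let $\tau\ge\alpha$. Each of the following conditions implies $m\le\bar d$.*

*(a) There are $h_i\in\mathcal H$ and points $z_i$, $i\in[m]$, with $|h_i(z_i)|>\tau$ and $\sum_i\sum_{j<i}h_i(z_j)^2\le m\tau^2$.*

*(b) There are $h_i\in\mathcal H$ and points $z_i$, $i\in[m]$, with $|h_i(z_i)|>\tau$ and $\sum_{j<i}h_j(z_i)^2\le\tau^2$ for each $i$.*

*(c) There are lists $B_1,\dots,B_m$ of $T$ points each such that every $z\in B_i$ has some $h\in\mathcal H$ with $|h(z)|>\tau$ and $\sum_{j<i}\|h\|_{B_j}^2\le T\tau^2$.*

*Proof.* See Appendix A.9. ∎

Part (b) exchanges the usual roles of functions and points. It is the reason a small ensemble suffices.

## 6 Conclusion

A model-independent bootstrap can exploit any reward model of small eluder dimension and entropy, provided that it may label unplayed actions. In the worst case, $Q$ refits reduce the effective number of actions from $K$ to about $1+K/Q$, and no algorithm does better. Our bounds do not determine the best powers of $d$ and $\beta$. In particular, the leading term with contexts exceeds that of full optimism by a factor $\sqrt d$, and we do not know whether this is necessary.

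## References

- I. Attias, S. Hanneke, A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. *COLT*, 2025.
- D. Eckles, M. Kaptein. Thompson sampling with the online bootstrap. arXiv:1410.4009, 2014.
- D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.
- S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
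- H. Ishfaq et al. Randomized exploration for reinforcement learning with general value function approximation. *ICML*, 2021.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. *ICML*, 2017.
- B. Kveton et al. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. *ICML*, 2019.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- H. Qin, C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
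- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- V. Syrgkanis, A. Krishnamurthy, R. Schapire. Efficient algorithms for adversarial contextual learning. *ICML*, 2016.
- M. Wainwright. Wild refitting for black box prediction. arXiv preprint, 2025.
- C.-H. Wang, Y. Yu, B. Hao, G. Cheng. Residual bootstrap exploration for bandit algorithms. arXiv:2002.08436, 2020.
- S. Wu, C.-H. Wang, Y. Li, G. Cheng. Residual bootstrap exploration for stochastic linear bandit. *UAI*, 2022.
- Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: made practical. *ICML*, 2022.

## A Proofs of Main Results

### A.1 Proof of Theorem 5.1

The condition on $Q$ gives $r\ge32L$, so $k\le K$. Write $\kappa=\kappa(k)$.

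**Step 1: Budget.** Fix a level and let $\tau=\tau(\varepsilon_\ell,k)$. Let $(h_i,a_i)$ be its successive hits. When $h_i$ is computed, each earlier hit has put at least $\beta/\tau^2$ pulls into the log. Since $\|h_i\|_D^2\le\beta$, we get $\sum_{j<i}h_i(a_j)^2\le\tau^2$. By Lemma 5.9(a), the level has at most $\bar d$ hits. The number of refits is therefore at most $L(\bar d+1)(r+1)\le4L\bar dr\le Q$.

**Step 2: Pruning.** Suppose $\hat f$ is accurate and errs by more than $\varepsilon_\ell$ on some arm of $A$. By Lemma 5.8 with $p\ge1/K$, all $r$ probes fail with probability at most
$$e^{-rk/(16K)}\le e^{-2L}\le n^{-2}.$$
The algorithm runs at most $n+L\le2n$ batches of probes. Together with Lemma 5.7, this shows that, with probability at least $1-3/n$, fact (P) applies to every pruning.

**Step 3: Regret.** On that event, arms pulled at level $\ell$ have gap at most $8\varepsilon_\ell$. The level contributes at most
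$$8\varepsilon_\ell\min\{n,\ 32\bar d\beta\kappa^2/\varepsilon_\ell^2\}\le46\kappa\sqrt{\bar d\beta n}.$$
Pulls after level $L$ contribute at most $4\varepsilon_Ln\le4$. Hence $R_n\le46L\kappa\sqrt{\bar d\beta n}+7$.

If $k=1$, then $\kappa=1$. Otherwise
$$\kappa^2\le\beta k\le64\beta KL/r\le512L^2\bar d\beta K/Q.$$
These two cases give the theorem. ∎

### A.2 Proof of Theorem 5.2

We use two lemmas, proved in Appendix B.

**Lemma A.1.** *On every trajectory, each level has $|H_\ell|\le\bar d$, at most $\bar d$ renewals, at most $2\bar d^2$ changes, and at most $F_\ell:=64\bar d^2\beta\kappa(k_\ell)^2/\varepsilon_\ell^2$ flagged pulls. Algorithm 2 has budget $Q$.*

**Lemma A.2.** *Let $M_\ell$ be the number of misses at level $\ell$. With i.i.d. contexts,*
$$\mathbb EM_\ell=\tilde O\Big(d^2+\frac{d^2Kn}{Qk_\ell}\Big).$$
*With adversarial contexts, the bound holds with an additional term $\tilde O(d^2n/Q)$.*

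**Main proof.** Fix a round. Let $\ell$ be the first level at which the round is a miss or a flagged pull is made. At earlier levels no candidate is flagged and there is no miss, so (P) applies. The pulled action is among the candidates that reach level $\ell$, and thus has gap at most $8\varepsilon_\ell$. If there is no such level, the gap is at most $4\varepsilon_L$. Therefore
$$R_n\le4+8\sum_{\ell=1}^L\varepsilon_\ell\big(\min\{n,F_\ell\}+\mathbb EM_\ell\big).$$

If $k_\ell=1$, then $\varepsilon_\ell\min\{n,F_\ell\}\le8\bar d\sqrt{\beta n}$. If $k_\ell\ge2$, then $\kappa(k_\ell)^2\le\beta k_\ell\le2\varepsilon_\ell\sqrt{Kn/Q}$, so
$$\varepsilon_\ell F_\ell\le128\bar d^2\beta\sqrt{Kn/Q}.$$
In both cases $\varepsilon_\ell Kn/(Qk_\ell)\le\beta\sqrt{Kn/Q}$. Lemma A.2 now gives the stated bounds plus a term $\tilde O(d^2)$. That term is absorbed because $R_n\le n$ and $\min\{n,d^2\}\le d\sqrt n$. ∎

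### A.3 Proof of Theorem 5.3

**Part (a).** The true function will consist of one good arm and a faint random sign pattern. The pattern is too weak to learn from the rewards. It is still strong enough that, on any training set chosen without knowing it, some decoy pattern is likely to fit at least as well.

Set
$$p=\frac1{100Q},\qquad k=\Big\lfloor\frac K{100Q}\Big\rfloor,\qquad\eta=\min\Big\{\frac1{10\sqrt n},\frac1{\sqrt k}\Big\},\qquad\Delta=\frac{\eta\sqrt k}4.$$
For $C$ large enough, $\sqrt k\ge16\log(2/p)$. In particular, $2\eta\le\Delta\le1/4$ and $K\ge200$. Let
$$J=\big\lceil4e\big((K+1)^2+5\big)/p^2\big\rceil=O(K^4).$$

Draw $v_1,\dots,v_J,v$ uniformly from $\{\pm1\}^K$ and $a_\star$ uniformly from $[K]$, all independently. Define
$$f_j=\tfrac12+\eta v_j,\qquad f_\star(a)=\begin{cases}\frac12+\Delta,&a=a_\star,\\[2pt]\frac12+\eta v(a),&a\ne a_\star,\end{cases}$$
and let $\mathcal F=\{f_1,\dots,f_J,f_\star\}$. The oracle returns the best decoy $f_j$, breaking ties by index, unless $f_\star$ has strictly smaller loss. In that case it returns $f_\star$, and we say that the refit *exposes* $f_\star$.

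For $u\in\mathbb R^K$, let $s(u)$ be the $k$th largest of the numbers $|u_a|$. The next two lemmas are proved in Appendix B.

**Lemma A.3.** *With probability at least $0.99$ over the decoys, every $u\in\mathbb R^K$ satisfies*
$$\mathbb P_v\Big(\langle u,v\rangle+\tfrac12s(u)\sqrt k>\max_j\langle u,v_j\rangle\Big)<p.$$

**Lemma A.4.** *With probability at least $0.99$, the eluder dimension of $\mathcal F$ is $O(\log K)$ at every scale.*

**Step 1: One refit.** Up to a constant, the loss of $\frac12+g$ on a submitted list is
$$\sum_aW_ag(a)^2-2\langle u,g\rangle,\qquad W_a=\sum_{i:z_i=a}w_i,\quad u_a=\sum_{i:z_i=a}w_i\big(y_i-\tfrac12\big).$$
The quadratic term is the same for all decoys and is at least as large for $f_\star$. Since $\Delta+\eta\le\eta\sqrt k/2$, exposure requires
$$\langle u,v\rangle+\tfrac12|u_{a_\star}|\sqrt k>\max_j\langle u,v_j\rangle.$$
Fewer than $k$ arms have $|u_a|>s(u)$. Suppose the decoys satisfy Lemma A.3 and the list is independent of $(v,a_\star)$. Then the probability of exposure is at most $k/K+p\le1/(50Q)$.

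**Step 2: A reference experiment.** Under $\mathbb P_0$, let all rewards be $N(\frac12,1)$ and let the oracle always return the best decoy. The decoys and the transcript are then jointly independent of $(v,a_\star)$. Let $E$ be the event that:

- no submitted list would expose $f_\star$;
- arm $a_\star$ is pulled at most $n/2$ times;
- the conclusion of Lemma A.4 holds.

The expected number of pulls of $a_\star$ is $n/K$. Step 1, the two lemmas and Markov's inequality give
$$\mathbb P_0(E)\ge1-0.02-0.01-0.01-2/K\ge0.9.$$

**Step 3: The real experiment.** Under $\mathbb P_1$, keep this oracle but draw rewards from $f_\star$. For the joint laws of the class and the transcript, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac12\big(n\eta^2+\Delta^2n/K\big)\le n\eta^2\le0.01.$$
Pinsker's inequality yields $\mathbb P_1(E)\ge0.8$.

With shared randomness, the real experiment agrees with $\mathbb P_1$ until the first exposure, so they agree throughout on $E$. Every arm other than $a_\star$ has gap at least $\Delta/2$. Thus, with probability at least $0.8$, the class has the required complexity and the regret is at least $n\Delta/4$. Some fixed class of that complexity therefore has
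$$R_n\ge n\Delta/5=\min\{\sqrt{kn}/200,\ n/20\}.$$
Since $k\ge K/(200Q)$, part (a) follows.

**Part (b).** Let $x_t=t$ and use Bernoulli rewards. Form $2Q$ disjoint windows of $w=\lfloor n/(2Q)\rfloor$ consecutive rounds. Choose one window $W$ uniformly, and draw independent uniform signs $\sigma_t$. Let $f_0\equiv\frac12$, and let $f_\star=f_0$ outside $W$. For $t\in W$, put
$$f_\star(t,1)=\tfrac12+\tfrac14\sigma_t,\qquad f_\star(t,a)=\tfrac12-\tfrac14\sigma_t\quad(a\ge2).$$
The class is $\{f_0,f_\star\}$, and the oracle breaks ties toward $f_0$.

Date each refit by the latest context observed when it is made. Refits dated before $W$ return $f_0$. Until the first refit dated in or after $W$, each sign affects only the reward of its own round. Up to that moment, the transcript therefore has the same law as in a reference experiment with fair-coin rewards and all answers equal to $f_0$. Each pull made in $W$ before that moment is chosen independently of its sign, and so has expected regret $1/4$.

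The reference experiment is independent of $W$, and at least half of its windows contain no refit. The average regret is therefore at least $w/8\ge n/(32Q)$. Some fixed $W$ and signs attain this. ∎

### A.4 Proof of Corollary 5.4

The upper bounds follow from Theorem 5.2 and $R_n\le n$.

For the lower bounds, note that a class of two functions has eluder dimension at most one. Lemma C.3, with the second arm duplicated, gives $\Omega(\sqrt n)$ even when the class is known. Theorem 5.3(a) gives $\Omega(\min\{n,\sqrt{Kn/Q}\})$ unless $K<CQ\log^2(2Q)$. In that case $K/Q=O(\log^2(2K))$, so the $\sqrt n$ bound suffices.

Fixed arms are a special case of both other settings. Theorem 5.3(b) supplies the term $n/Q$, which is dominated by $\sqrt n$ up to a constant when $n<2Q$. ∎

### A.5 Proof of Proposition 5.5

Let contexts be uniform on $[n^2]$. Set $f_0(x,1)=\frac12$ and $f_0(x,a)=0$ for $a\ge2$. Let $m=\lceil\sqrt{Kn}/2\rceil$, so that $m\le\sqrt{Kn}$.

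Mark each pair $(x,a)$ with $a\ge2$ independently with probability $1/(2m)$. Let $f_\star$ equal $1$ on marked pairs and $f_0$ elsewhere. The class is $\{f_0,f_\star\}$, with ties broken toward $f_0$.

Until a marked pair is pulled, the run agrees with a reference run in which the mean rewards and all oracle answers are $f_0$. The reference run is independent of the marks. Condition on it, and suppose its contexts are distinct, which has probability at least $1/2$. There are two cases.

- *It makes at least $m$ pulls of arms $a\ge2$.* With probability at least $1/2$, none of the first $m$ is marked. Each then costs at least $1/2$, so the expected regret is at least $m/4\ge\sqrt{Kn}/8$.
- *It makes fewer than $m$ such pulls.* Then it pulls arm 1 at least $n/2$ times. With probability at least $1/2$, no pulled pair is marked. Independently, each context at which it pulls arm 1 has a marked action with probability at least $(K-1)/(4m)$, by Lemma C.1. The expected regret is at least $n(K-1)/(32m)\ge\sqrt{Kn}/64$.

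Averaging and then fixing the marks proves the proposition.

For `LinReBoot`, use the features $(\mathbb I\{a=1\},\ \mathbb I\{(x,a)\text{ is marked}\})$. The second ridge coefficient is zero until a marked pair is pulled. Until then, the predictions and residuals do not depend on the marks, so the same argument applies. ∎

### A.6 Proof of Proposition 5.6

Let $\delta=1/(nK)$. Obtain any $\hat f\in\mathcal F$, and write $g_\star=f_\star-\hat f$. We grow a list $g_1,\dots,g_m\in\mathcal F-\mathcal F$, and let $P$ be the orthogonal projection onto the complement of its span in $\mathbb R^K$.

Draw $u\sim N(0,P)$ and refit on $(a,\ \hat f(a)+Ku_a/\delta,\ 1/K)$ for $a\in[K]$. Write the answer as $\hat f+g$, and append $g$ if $\|Pg\|_2\ge\delta$. Stop after $12\lceil\log(3dn)\rceil$ consecutive refits that append nothing.

**Step 1: We have $m\le2d$.** The matrix $G=[g_1,\dots,g_m]$ has $m\le K$ independent columns. Its singular values are at most $K$, and their product is at least $\delta^m$. Hence the $j$th largest, for $j=\lceil m/2\rceil$, is at least $\delta^2/K$.

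Let $V$ be spanned by the top $j$ left singular vectors. Every $g\in V$ of norm $\delta^2K^{-3/2}$ equals $Gc$ with $\|c\|_1\le1$. It therefore lies in the symmetric convex set $\mathcal F-\mathcal F$. For $i=1,\dots,j$, choose such a $g$ vanishing at $z_1,\dots,z_{i-1}$, and then an arm $z_i$ with $|g(z_i)|\ge\delta^2/K^2>\alpha$. This is an eluder sequence, so $j\le d$. The budget follows.

**Step 2: The span approximates $g_\star$.** Comparing the loss of the answer with that of $f_\star$ gives $\langle u,g\rangle\ge\langle u,g_\star\rangle-\delta$.

Suppose $\|Pg_\star\|_2\ge5\sqrt K\delta$. With probability at least $0.15-1/16>1/12$, both $\langle u,g_\star\rangle\ge\|Pg_\star\|_2$ and $\|u\|_2\le4\sqrt K$. These imply $\|Pg\|_2\ge\delta$. A union bound over at most $2d+1$ lists shows that, with probability at least $1-1/n$, the procedure stops with $\|Pg_\star\|_\infty\le5/n$.

Now apply Lemma C.4 to the span of $\hat f,g_1,\dots,g_m$. ∎

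### A.7 Proof of Lemma 5.7

Let $z_s=(x_s,I_s)$. For $f'$ in the cover and $g'=f'-f_\star$, the process
$$\exp\Big(\tfrac12\sum_{s\le t}\xi_sg'(z_s)-\tfrac18\sum_{s\le t}g'(z_s)^2\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/(2n)$, every such $g'$ and every log $D$ satisfy
$$2\sum_s\xi_sg'(z_s)\le\tfrac12\|g'\|_D^2+4\log(2nN).$$
Also $\mathbb E|\xi_s|\le1$, so $\sum_{s\le n}|\xi_s|\le2n^2$ with probability at least $1-1/(2n)$.

For an ordinary fit, $g=\hat f-f_\star$ satisfies $\|g\|_D^2\le2\sum_s\xi_sg(z_s)+1$. Choose $g'$ within $\alpha$ of $g$. Since $4n^2\alpha\le1$ and $\|g'\|_D^2\le\|g\|_D^2+1$, we obtain
$$\|g\|_D^2\le\tfrac12\|g\|_D^2+4\log(2nN)+\tfrac52.$$
This gives $\|g\|_D^2\le\beta-2$. ∎

### A.8 Proof of Lemma 5.8

Let $g_\star=f_\star-\hat f$. By Lemma C.1, with probability at least $\frac12\min\{1,kp\}$ the pool contains an entry with $|g_\star|>\varepsilon$. Condition on such a pool. It suffices to show that the probe hits with probability at least $1/8$. Write $S(g)=\sum_i\omega_ig(u_i)$.

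**Step 1: Two events.** The sign of that entry agrees with the sign of $g_\star$ there with probability $1/2$. Independently, the rest of the sum is nonnegative with probability at least $1/2$. Hence $S(g_\star)>\varepsilon$ with probability at least $1/4$.

For a fixed $g$, Hoeffding's inequality gives
$$\mathbb P\Big(S(g)>\sqrt{\beta k}\max_i|g(u_i)|\Big)\le e^{-\beta/2}\le\frac1{8N}.$$
We always have $S(g)\le k\max_i|g(u_i)|$. Take a union bound over the cover, and then approximate an arbitrary member of $\mathcal F$. With probability at least $7/8$,
$$S(g)\le\kappa(k)\max_i|g(u_i)|+2k\alpha\qquad\text{for all }g\in\mathcal F-\hat f.\tag{3}$$
Both events hold with probability at least $1/8$. They do not depend on which permitted answer the oracle gives.

**Step 2: These events force a hit.** Up to a constant, the loss of $\hat f+g$ on the list (2) is
$$\|g\|_D^2+\frac1k\sum_ig(u_i)^2-\frac{2\beta}\varepsilon S(g).$$
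The middle term lies in $[0,1]$. Comparing the answer $g=\tilde f-\hat f$ with $g_\star$ gives
$$\|g\|_D^2-\frac{2\beta}\varepsilon S(g)\le\|g_\star\|_D^2+2-\frac{2\beta}\varepsilon S(g_\star)<-\beta.$$
Thus $S(g)>\frac\varepsilon2(1+\|g\|_D^2/\beta)$, and so $S(h)>\varepsilon/2$.

Inequality (3) is preserved when $g$ is multiplied by a number in $(0,1]$, so it applies to $h$. By (1), $2k\alpha\le\varepsilon/4$. We conclude that $\max_i|h(u_i)|>\varepsilon/(4\kappa(k))$. ∎

### A.9 Proof of Lemma 5.9

**(a)** At least $m/2$ indices satisfy $\sum_{j<i}h_i(z_j)^2\le2\tau^2$. For these, write $h_i=c_ig_i$ with $c_i\in(0,1]$ and $g_i\in\mathcal F-\mathcal F$. Since $|g_i|\le1$, we have $\tau/c_i\in[\alpha,1)$.

Sort these indices into $\lceil\log_2(1/\alpha)\rceil$ groups according to the interval $[u,2u)$, with $u=2^s\alpha$, that contains $\tau/c_i$. Within one group,
$$|g_i(z_i)|>u\qquad\text{and}\qquad\sum_{j<i}g_i(z_j)^2\le8u^2.$$

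Retain each index of the group independently with probability $1/16$. Call $i$ good if it is retained and the sum of $g_i(z_j)^2$ over retained $j<i$ is at most $u^2$. By Markov's inequality, each index is good with probability at least $1/32$. The good indices form an eluder sequence at scale $u$, so there are at most $d$ of them. Each group therefore has at most $32d$ members, and $m\le\bar d$.

**(b)** Sum the hypothesis over $i$, reverse the order of the sequence, and apply (a).

**(c)** Draw $z_i$ uniformly from $B_i$, independently across $i$, and let $h_i$ be its associated function. For $j<i$, the point $z_j$ is independent of $h_i$. Hence $\mathbb E\sum_i\sum_{j<i}h_i(z_j)^2\le m\tau^2$, and some outcome satisfies (a). ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Between two renewals, each added function exceeds $\tau_\ell$ in absolute value at a pair that the earlier functions do not flag. Lemma 5.9(b) gives $|H_\ell|\le\bar d$.

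Every flagged pull $z$ therefore has some $h\in H_\ell$ with
$$|h(z)|>\tau_\ell/\sqrt{\bar d}\qquad\text{and}\qquad\|h\|_{D_\ell}^2\le\beta\le T_\ell\tau_\ell^2/\bar d.$$
Let $B_i$ list the $T_\ell$ flagged pulls that lead to the $i$th renewal. While $B_i$ is collected, $D_\ell$ contains $B_1,\dots,B_{i-1}$. If $\bar d\le n$, then $\tau_\ell/\sqrt{\bar d}\ge\alpha$ by (1), and Lemma 5.9(c) allows at most $\bar d$ renewals. If $\bar d>n$, this bound is trivial.

The level thus has at most $\bar d+\bar d(\bar d+1)\le2\bar d^2$ changes and at most $(\bar d+1)T_\ell\le F_\ell$ flagged pulls.

It remains to count refits. There are at most $1+L\bar d\le Q/2$ ordinary fits. The adversarial schedule makes at most $Lrn/b\le Q/2$ probes. In the i.i.d. schedule, call the segments between two restarts a *run*. There are at most $2L\bar d^2+1\le4L\bar d^2$ runs, each with at most $L+1\le2L$ checks. This gives at most $8L^3\bar d^2r\le Q/2$ probes. ∎

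### B.2 Proof of Lemma A.2

Fix $\ell$ and write $k=k_\ell$. Consider a checked segment of length $s$ with $m$ misses at level $\ell$. The fit and the ensemble of this level are constant during the segment and up to its first hit. At least $m$ of the $sK$ round-action pairs are therefore unflagged and have error above $\varepsilon_\ell$. If $\hat f_\ell$ is accurate, Lemma 5.8 shows that each probe hits with conditional probability at least
$$\frac1{16}\min\Big\{1,\frac{km}{sK}\Big\}.\tag{4}$$

**Adversarial contexts.** Let $P_j$ be the conditional probability that level $\ell$ makes an addition in the $j$th check, given the history before its probes. Let $m_j$ be the number of misses in that segment. If the fit is accurate, (4) and Lemma C.1 give
$$P_j\ge\frac1{32}\min\Big\{1,\frac{rkm_j}{bK}\Big\}.$$
Since $m_j\le b$, it follows that $m_j\le32P_j\big(b+bK/(rk)\big)$.

The quantity $\mathbb E\sum_jP_j$ is the expected number of additions at this level, so it is at most $2\bar d^2$. At most $L\bar d+1$ segments are unchecked. By Lemma 5.7, rounds with an inaccurate fit contribute at most $1$ in expectation. Thus
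$$\mathbb EM_\ell\le64\bar d^2\Big(b+\frac{bK}{rk}\Big)+(L\bar d+1)b+1.$$
The claim follows from $b\le1+2nL/Q$ and $b/r\le4nL/Q$.

**I.i.d. contexts.** Let $q_t$ be the conditional probability of a miss in round $t$, given the history before $x_t$ is drawn. Then $\mathbb EM_\ell=\mathbb E\sum_tq_t$, and $q_t$ is constant within a run. Put $\gamma=48LK/(rk)$, and note that $r\ge48L$.

Consider a segment with planned length $s$ and miss probability $q$. Both are determined when it starts. Each of the following events has conditional probability at most $e^{-3L}\le n^{-3}$:

- The segment is checked, the fit is accurate, $m\ge\gamma s$, and level $\ell$ has no hit. Indeed, (4) is then at least $3L/r$.
- The segment is checked, $qs\ge24L$, and $m<qs/2$. This follows from Lemma C.1, applied to the next $s$ contexts with the fit and the ensemble held fixed.

There are at most $n$ segments. With probability at least $1-2/n$, none of these events occurs and all fits are accurate. Work on this event.

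Call a segment *quiet* if it is checked and no level makes an addition. A quiet segment has $m<\gamma s$, and hence $qs\le24L+2\gamma s$.

A run consists of quiet segments followed by at most one other segment. If it has no quiet segment, it lasts at most one round. Otherwise, let $s$ be the length of its last quiet segment. The run lasts fewer than $4s$ rounds, so it contributes at most $96L+8\gamma s$ to $\sum_tq_t$. Summing over at most $4L\bar d^2$ runs gives
$$\mathbb EM_\ell\le384L^2\bar d^2+8\gamma n+2.$$
Finally, $r\ge Q/(32L^3\bar d^2)$ gives $\gamma=\tilde O(d^2K/(Qk))$. ∎

### B.3 Proof of Lemma A.3

**Step 1: Moving a half-space.** We claim that, for every $u$ and $y$,
$$\mathbb P(\langle u,v\rangle>y)\ge p\quad\Longrightarrow\quad\mathbb P\big(\langle u,v\rangle>y+\tfrac12s(u)\sqrt k\big)\ge\frac{p^2}{4e}.\tag{5}$$
By symmetry, assume that all $u_a\ge0$. Let $S$ index $k$ largest coordinates of $u$. Obtain $v'$ from $v$ by resetting each coordinate in $S$ to $+1$, independently with probability $k^{-1/2}$.

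The number $B$ of changed coordinates is binomial with mean $\sqrt k/2$. By Lemma C.1,
$$\mathbb P(B<\sqrt k/4)\le e^{-\sqrt k/16}\le p/2.$$
Since $\langle u,v'\rangle\ge\langle u,v\rangle+2s(u)B$, the hypothesis of (5) gives
$$\mathbb P\big(\langle u,v'\rangle>y+\tfrac12s(u)\sqrt k\big)\ge p/2.$$

The density of $v'$ relative to the uniform law is $\prod_{a\in S}(1+k^{-1/2}v(a))$. Its second moment is $(1+1/k)^k\le e$. The Cauchy–Schwarz inequality now proves (5).

**Step 2: The decoys meet every large half-space.** By Lemma C.2, open half-spaces cut out at most $e^{(K+1)^2}$ subsets of the cube. A fixed subset of measure at least $p^2/(4e)$ contains no decoy with probability at most $e^{-(K+1)^2-5}$. So, with probability at least $1-e^{-5}>0.99$, every such subset contains a decoy.

On this event, suppose the lemma failed for some $u$. By (5), the set $\{v:\langle u,v\rangle>\max_j\langle u,v_j\rangle\}$ would have measure at least $p^2/(4e)$. It contains no decoy, which is a contradiction. ∎

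### B.4 Proof of Lemma A.4

Write $v_{J+1}=v$, and take an eluder sequence at any scale. Its arms are distinct. Delete the term at $a_\star$, if there is one, and call the remaining terms $(z_i,g_i)$.

Away from $a_\star$, each $g_i$ has the form $\eta(v_{j_i}-v_{j_i'})$ and takes values in $\{0,\pm2\eta\}$. The eluder conditions therefore force $v_{j_i}$ and $v_{j_i'}$ to agree at $z_1,\dots,z_{i-1}$ and to differ at $z_i$.

The edges $\{j_i,j_i'\}$ form a forest. To see this, suppose that $i$ is the earliest edge of a cycle, counting a repeated edge as a cycle. The endpoints of this edge differ at $z_i$, while the endpoints of every other edge in the cycle agree there. This is impossible.

For a fixed forest, the coordinatewise products $v_{j_i}v_{j_i'}$ are independent uniform sign vectors. A fixed choice of $m$ edges and $m$ distinct arms thus has the required pattern with probability $2^{-m(m+1)/2}$. There are at most $(K(J+1)^2)^m$ choices. For
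$$m=\big\lceil2\log_2\big(K(J+1)^2\big)\big\rceil+14,$$
the union bound is at most $2^{-7m}<0.01$. Outside this event, the eluder dimension is at most $m=O(\log K)$. ∎

## C Supporting Lemmas

The following results are standard.

**Lemma C.1 (Binomial bounds).** *If $B$ is binomial with mean $\mu$, then $\mathbb P(B\ge1)\ge\frac12\min\{1,\mu\}$ and $\mathbb P(B<\mu/2)\le e^{-\mu/8}$.*

**Lemma C.2 (Sauer–Shelah bound for half-spaces).** *Open half-spaces in $\mathbb R^K$ have VC dimension $K+1$. They cut out at most $(2^K+1)^{K+1}$ subsets of $\{\pm1\}^K$.*

**Lemma C.3 (Lattimore and Szepesvári, 2020, proof of Theorem 15.2).** *For every $n$ there are two mean vectors in $[0,1]^2$ such that, with standard Gaussian noise, every policy has regret $\Omega(\sqrt n)$ on one of them.*

**Lemma C.4 (Lattimore et al., 2020, Proposition 5.1).** *Suppose the mean vector of a $K$-armed bandit with $1$-sub-Gaussian noise is within $\varepsilon$, in the supremum norm, of a known subspace of dimension $m$. Then phased elimination has regret $O\big(\sqrt{mn\log(nK)}+\varepsilon n\sqrt m\log n\big)$.*
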